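# Structured Nuclear Norm Matrix Completion: Guaranteeing Minimal Rank Without Uniqueness via Multilevel Scaling

Claude

*Autonomous unpublished manuscript*

**Keywords:** exact recovery | matrix completion | nuclear norm | partial realization | structured matrices

## Abstract

Low-rank completion of a structured matrix is commonly relaxed to nuclear norm minimization, which may fail when the missing entries form a fixed pattern. Usevich, Gillard, Dreesen and Markovsky proved that scaling one block of columns makes the relaxation exact, provided that the minimal rank completion is unique and the fully known columns already attain its rank. We scale rows and columns on several levels, remove the first condition, and replace the second by an extension property that needs no fully known column. For every affine structure with this property, the scaled relaxation has a unique solution, and this solution has minimal rank. The scaling threshold is explicit and the result is stable under noise. In particular, one convex problem gives a minimal rank extension of a Hankel, block-Hankel or mosaic-Hankel matrix, with no assumption on the data. For unique completions, a second condition, with an optimal constant, also covers scattered patterns.

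## 1 | Introduction

Low-rank matrix completion asks for the missing entries that make the rank of a matrix as small as possible. The problem is NP-hard, and the rank is usually replaced by the nuclear norm [1]. Most guarantees for this relaxation concern random observations. In forecasting and system realization, however, the matrix is structured and the missing entries occupy a prescribed region.

Usevich, Gillard, Dreesen and Markovsky [2] obtained a guarantee for general affine structures by multiplying all columns with missing entries by a small number ε. They require a unique minimal rank completion whose column space is spanned by the unscaled columns. Both requirements can fail for ordinary Hankel matrices: there may be infinitely many optimal completions, and a long forecast leaves few or no complete columns. Their proof gives the existence of a threshold for ε and a leading-order estimate of it, and noisy data are left open.

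We extend their theorem in three ways.

- Uniqueness is not needed. The set of minimal rank completions may even be nonconvex.
- The known block of columns is replaced by an arbitrary staircase. For Hankel-type forecasting and for unstructured staircase patterns, our assumptions hold for **all** data.
- The threshold is explicit in the known data, and the error is linear in the noise.

The paper is arranged as follows. Section 2 states the problem and the theorem of [2]. Section 3 introduces the scaling and our results. Section 4 outlines the proof, which is given in Section 5. Section 6 contains worked examples and Section 7 concludes. Two further proofs are in the appendix.

## 2 | Completion of Affine Matrix Structures

### 2.1 | Structured Matrices and Rank Minimization

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal S(p)=S_0+\sum_{k=1}^{n+m}p_kS_k\in\mathbb F^{L\times K}$. The first $n$ parameters form a known vector $p_0$, and the last $m$ are missing. The *feasible* matrices form the affine space

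$$\mathcal A=X^\circ+\mathcal L,\qquad X^\circ=\mathcal S(p_0,0),\qquad \mathcal L=\operatorname{span}\{S_{n+1},\dots,S_{n+m}\}.$$

We want to solve

$$\min_{X\in\mathcal A}\operatorname{rank}X.\tag{RMIN}$$

Throughout, uniqueness refers to the matrix $X$.

**Example 2.1** (running example). Consider the real Hankel matrix

$$X=\begin{bmatrix}1&1&2\\1&2&x\\2&x&y\end{bmatrix}.$$

Its minimal rank is 2, and the solutions of (RMIN) form the parabola $y=(x-2)^2+4$.

### 2.2 | The Nuclear Norm and Block-Column Scaling

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the nuclear, Frobenius and spectral norms.

**Theorem 2.2** ([2, Theorem 3.3]). *Write the feasible matrices as $[A\ \ Z]$, where $Z$ has $\kappa$ columns. Suppose that*

- *(H1) the solution of (RMIN) is unique;*
- *(H2) its rank equals $\operatorname{rank}A$;*
- *(H3) $A$ contains no missing parameter.*

*Then, for all sufficiently small $\varepsilon>0$, this solution is the unique minimizer of $\|[A\ \ \varepsilon Z]\|_*$ over $\mathcal A$.*

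In Example 2.1, condition (H3) forces $A$ to be the first column, and both (H1) and (H2) fail.

## 3 | Multilevel Scaling for Nuclear Norm Completion

### 3.1 | Weights and Levels

Give row $i$ an integer weight $a_i$ and column $j$ an integer weight $b_j$. The *level* of position $(i,j)$ is $a_i+b_j$. Let $X^{(s)}$ be the matrix that keeps the entries of $X$ at level $s$ and is zero elsewhere. Let $\mathcal N_s$ be the space of matrices supported on levels $\ge s$. We put

$$X_\varepsilon=\operatorname{diag}(\varepsilon^{a_i})\,X\operatorname{diag}(\varepsilon^{b_j})=\sum_s\varepsilon^sX^{(s)},$$

use the same subscript for sets of matrices, and consider

$$\min_{X\in\mathcal A}\|X_\varepsilon\|_*.\tag{NNMIN-ε}$$

After sorting rows and columns by weight, the positions of level at most $s$ form a staircase. The smallest rank compatible with the entries in this staircase is

$$\operatorname{rank}_sX=\min\{\operatorname{rank}Y:\ Y-X\in\mathcal N_{s+1}\}.$$

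No structure is imposed on $Y$ here. Woerdeman [3] expresses this number through ranks of submatrices.

#### 3.1.1 | Related Work

The closest result is Theorem 2.2, whose scaling appeared as a heuristic in [4]. For sufficiently damped Hankel data, exactness was proved by Dai and Pelckmans [5] in rank one, and by Usevich and Comon [6] in rank $r\le n/2$; the preprint version of [6] also treats quasi-Hankel matrices. Gillard and Usevich [7] extended this to rectangular Hankel matrices and proposed exponential scaling, which is our scaling in the scalar Hankel case. These results concern data with a unique minimal rank completion. Their damping radii do not depend on the amplitudes of the signal, and we do not improve those radii.

Diagonal weights for randomly sampled unstructured matrices are studied in [8, 9]. Minimal rank completions of staircase and block-Hankel matrices can be computed algebraically [3, 10–12]. Our contribution for these structures is that a single nuclear norm problem finds one.

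### 3.2 | Assumptions and the Main Result

**Assumption 3.1.** Missing parameters occur only at positive levels: $\mathcal L\subseteq\mathcal N_1$.

Known entries may also occur at positive levels. Under this assumption,

$$r:=\operatorname{rank}_0X^\circ$$

is a lower bound for (RMIN). The next assumption says that this bound can be kept level by level, without dead ends.

**Assumption 3.2.** For every $s\ge0$ and every $X\in\mathcal A$ with $\operatorname{rank}_sX=r$, there is $Y\in\mathcal A$ with $Y-X\in\mathcal N_{s+1}$ and $\operatorname{rank}_{s+1}Y=r$.

The threshold involves two constants. The first is

$$\chi=\frac{\det(\mathrm{Id}+X^\circ X^{\circ H})^{1/2}}{\text{smallest modulus of a nonzero minor of }X^\circ}\ \ge1,$$

where the empty minor is included and equals 1. The second, $\gamma\ge1$, bounds the solution operator of certain linear systems and is defined in (8). Both are determined by the known data, the structure and the weights.

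**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let*

$$0<\varepsilon\le\varepsilon_0:=10^{-8}(LK)^{-2}\gamma^{-4}\chi^{-11}.$$

1. *Problem (NNMIN-ε) has a unique solution. It has rank $r$ and solves (RMIN).*
2. *If the objective value of $X\in\mathcal A$ exceeds the optimum of (NNMIN-ε) by at most $\eta\le\varepsilon_0$, then some solution $Y$ of (RMIN) satisfies*
$$\|(X-Y)_\varepsilon\|_F\le32\gamma\chi^2\eta.$$

**Remark 3.4** (block-column scaling). Take $a_i=0$, with $b_j=1$ on the last $\kappa$ columns and $b_j=0$ elsewhere. Assumption 3.1 becomes (H3). Assumption 3.2 is automatic for $s\ge1$, and for $s=0$ it says that the minimal rank is $\operatorname{rank}A$. Thus Theorem 3.3 contains Theorem 2.2, and shows that minimal rank is reached without (H1).

**Remark 3.5** (noise). Suppose that errors in $p_0$ replace $\mathcal A$ by $\mathcal A+\Xi$, and let $X+\Xi$ solve the perturbed scaled problem. By the triangle inequality, $X\in\mathcal A$ is within $2\|\Xi_\varepsilon\|_*$ of the noise-free optimum. If this number is at most $\varepsilon_0$, some minimal rank completion $Y$ of the noise-free data satisfies

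$$\|(X-Y)_\varepsilon\|_F\le64\gamma\chi^2\|\Xi_\varepsilon\|_*.$$

Here $X-Y\in\mathcal L$ is the error in the missing values. The noisy data need not satisfy Assumption 3.2.

### 3.3 | Discussion of the Assumptions: Hankel and Staircase Structures

A *mosaic-Hankel* matrix has block rows of heights $L_k$ and block columns of widths $K_l$, and each block is the Hankel matrix of its own sequence. One block gives a Hankel matrix. Equal blocks give a block-Hankel matrix, up to permutations of rows and columns.

**Theorem 3.6.** *Assumptions 3.1 and 3.2 hold for all values of the known parameters in each of the following cases.*

1. *The matrix is mosaic-Hankel and the last $d$ terms of every sequence are missing. Row $i$ of block row $k$ has weight $i-L_k$, and column $j$ of block column $l$ has weight $j-K_l+d$.*
2. *The matrix is unstructured and exactly the first $k_i$ entries of row $i$ are known. The weights are $a_i=-k_i$ and $b_j=j$.*

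*In both cases, (NNMIN-ε) therefore returns a minimal rank completion whenever $0<\varepsilon\le\varepsilon_0$.*

The proof is in Appendix A.1. The weights depend on neither the data nor the rank. Case 1 includes the scalar forecasting problem of [2] for every series, window length and horizon. It also includes the matrix form of the multivariable minimal partial realization problem [10, 11].

### 3.4 | A Variant With Look-Ahead

When the completion is unique, dead ends can be allowed if they are detected soon enough. It suffices that a first error at level $s$ raises the rank by level $2s-1$.

**Theorem 3.7.** *Let Assumption 3.1 hold and let $\widehat X\in\mathcal A$ have rank $r$. Suppose that, for all $s\ge1$ and $X\in\mathcal A$,*

$$X-\widehat X\in\mathcal N_s\ \text{ and }\ \operatorname{rank}_{2s-1}X=r\quad\Longrightarrow\quad X-\widehat X\in\mathcal N_{s+1}.\tag{1}$$

*Then $\widehat X$ is the unique solution of (NNMIN-ε) for all sufficiently small $\varepsilon>0$. The statement is false if $2s-1$ is replaced by $2s$.*

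This also contains Theorem 2.2, where only $s=1$ matters. The proof is in Appendix A.2. Sections 6.3 and 6.4 give an application and the counterexample.

## 4 | Roadmap for the Proof

### 4.1 | Two Facts About the Nuclear Norm

Let $V=U_1\Sigma U_2^H$ be a compact SVD. Its polar factor is $B=U_1U_2^H$, and its nullspace projectors are $Q_k=\mathrm{Id}-U_kU_k^H$. The standard subgradient inequality [13] is

$$\|V+\Delta\|_*\ge\|V\|_*+\operatorname{Re}\langle B,\Delta\rangle+\|Q_1\Delta Q_2\|_*.\tag{2}$$

For a pair $\mu$ of row and column sets of equal size $|\mu|$, let $W[\mu]$ be the corresponding minor of $W$. The identity $\int_0^\infty\log(1+\sigma^2/t^2)\,dt=\pi\sigma$ and the Cauchy–Binet formula give

$$\|W\|_*=\frac1\pi\int_0^\infty\log D_t(W)\,dt,\qquad D_t(W):=\det(\mathrm{Id}+t^{-2}WW^H)=\sum_\mu t^{-2|\mu|}|W[\mu]|^2.\tag{3}$$

This is a form of Coulson's integral formula [14].

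### 4.2 | A Descent Property

The proof in [2] builds a dual certificate at the unique solution of (RMIN). Without uniqueness, we do not know which matrix to certify. We show instead that every nearly optimal matrix of rank greater than $r$ can be improved.

**Proposition 4.1.** *Under the hypotheses of Theorem 3.3, let $W\in\mathcal A_\varepsilon$ satisfy $\|W\|_*\le\|X^\circ_\varepsilon\|_*+\varepsilon_0$. Then there is $V\in\mathcal A_\varepsilon$ of rank $r$ such that*

$$\|W\|_*\ge\|V\|_*+\frac{\|W-V\|_F}{32\gamma\chi^2}.$$

### 4.3 | Sketch of the Proof

1. We find a nonzero $r\times r$ minor that does not depend on the entries at positive levels.
2. By (3), the minors that do depend on these entries contribute little at a nearly optimal matrix. This controls the Schur complement and the polar factor.
3. A contraction argument removes one component of the Schur complement. Assumption 3.2 then forces the rest to vanish.
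4. By (2), this correction lowers the nuclear norm.

Schur complements are a standard tool for the spectra of diagonally scaled matrices; see, for example, [15]. Here the matrix itself varies with ε, so the estimates must be uniform over completions.

## 5 | Proof of the Main Result

Assumption 3.1 is in force throughout. Put $\mathcal X=X^\circ+\mathcal N_1\supseteq\mathcal A$.

### 5.1 | Fixed Minors and the Schur Complement

Call $\mu$ *fixed* if $X[\mu]$ is constant on $\mathcal X$, and *free* otherwise. Its weight $w(\mu)$ is the sum of the weights of its rows and columns.

**Lemma 5.1.** *If $\mu$ is free, there is a nonempty set $M$ of positions of positive level, in distinct rows and columns of $\mu$, such that deleting these rows and columns leaves a fixed nonzero minor $\nu$. In particular, $w(\mu)\ge w(\nu)+|M|$.*

*Proof.* Regard $X[\mu]$ as a nonconstant polynomial in the entries of positive level. Take a monomial of maximal degree with nonzero coefficient, and let $M$ be the positions of its variables. Differentiation in these variables gives a nonzero constant. It also gives $\pm X[\nu]$. □

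Among the fixed nonzero minors, which include the empty one, choose $\mu_0=(I,J)$ of least weight and, subject to this, of largest size. By Lemma 5.1, every free minor has weight greater than $w(\mu_0)$. Hence, for $X\in\mathcal X$,

$$X[\mu]\ne0\ \Longrightarrow\ w(\mu)\ge w(\mu_0),\ \text{ with strict inequality if }|\mu|>|\mu_0|.\tag{4}$$

For any $X$ with $X[\mu_0]\neq0$, let $X^-\in\mathbb F^{K\times L}$ contain $X_{IJ}^{-1}$ in rows $J$ and columns $I$, and zeros elsewhere. Define

$$E(X)=\mathrm{Id}-XX^-,\qquad G(X)=\mathrm{Id}-X^-X,\qquad R(X)=E(X)X=XG(X).$$

The matrix $R(X)$ is the Schur complement of $X_{IJ}$, padded with zeros in rows $I$ and columns $J$. Thus $\operatorname{rank}X=|\mu_0|+\operatorname{rank}R(X)$. The zero rows and columns give $R(X)G(Y)=R(X)$ and $E(X)R(Y)=R(Y)$, so

$$R(X)-R(Y)=E(X)(X-Y)G(Y).\tag{5}$$

The diagonal entries of $E$ and $G$ are 0 or 1 and do not depend on $X$. By Cramer's rule, every other entry of the four matrices is either identically zero or equal to $\pm X[\mu]/X[\mu_0]$, with $\mu$ as follows.

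| Entry | Indices | $\mu$ |
|---|---|---|
| $X^-_{ji}$ | $i\in I,\ j\in J$ | $(I-i,\ J-j)$ |
| $E_{ii'}$ | $i\notin I,\ i'\in I$ | $(I+i-i',\ J)$ |
| $G_{j'j}$ | $j\notin J,\ j'\in J$ | $(I,\ J+j-j')$ |
| $R_{ij}$ | $i\notin I,\ j\notin J$ | $(I+i,\ J+j)$ |

Scaling multiplies each such entry by $\varepsilon^{w(\mu)-w(\mu_0)}$. In particular, $R(X_\varepsilon)=R(X)_\varepsilon$.

Let $X\in\mathcal X$. By (4), we have $R(X)\in\mathcal N_1$, $E(X)_{ii'}=0$ if $a_i<a_{i'}$, and $G(X)_{j'j}=0$ if $b_j<b_{j'}$. The entries with $a_i=a_{i'}$ or $b_j=b_{j'}$, respectively, do not depend on $X$, because minors of weight $w(\mu_0)$ are fixed. Keeping only these entries defines matrices $E_0$ and $G_0$. For $X,Y\in\mathcal X$ with $X-Y\in\mathcal N_s$, identity (5) now gives

$$R(X)-R(Y)\in\mathcal N_s,\qquad (R(X)-R(Y))^{(s)}=E_0(X-Y)^{(s)}G_0.\tag{6}$$

**Lemma 5.2.** *We have $|\mu_0|=r$. For $X\in\mathcal X$ and $s\ge0$, $\operatorname{rank}_sX=r$ if and only if $R(X)\in\mathcal N_{s+1}$.*

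*Proof.* Every matrix in $\mathcal X$ has rank at least $|\mu_0|$. If $R(X)\in\mathcal N_{s+1}$, the matrix $X-R(X)=XX^-X$ shows that $\operatorname{rank}_sX=|\mu_0|$. This always applies with $s=0$, so $|\mu_0|=r$. Conversely, if $Y$ has rank $r$ and $X-Y\in\mathcal N_{s+1}$, then $R(Y)=0$, and (6) gives $R(X)\in\mathcal N_{s+1}$. □

The changes that the missing parameters can make in (6) form the spaces

$$\mathcal R_s=\{E_0\Delta^{(s)}G_0:\ \Delta\in\mathcal L\cap\mathcal N_s\},\qquad\mathcal R=\bigoplus_{s\ge1}\mathcal R_s.\tag{7}$$

The sum is orthogonal, since $\mathcal R_s$ is supported on level $s$. For $Z\in\mathcal R_s$, let $TZ$ be the solution $\Delta\in\mathcal L\cap\mathcal N_s$ of $E_0\Delta^{(s)}G_0=Z$ with least Frobenius norm. Extend $T$ linearly to $\mathcal R$ and put

$$\gamma=\max\{1,\|T\|\},\tag{8}$$

where the operator norm is induced by the Frobenius norm.

For $k\ge0$, define $T_kZ=\sum_s(TZ^{(s)})^{(s+k)}$. Orthogonality of the levels gives $\|T_k\|\le\gamma$. The map

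$$T(\varepsilon)Z=\sum_{k\ge0}\varepsilon^kT_kZ=\sum_s\varepsilon^{-s}(TZ^{(s)})_\varepsilon$$

takes values in $\mathcal L_\varepsilon$. For $\varepsilon\le1/2$, we have

$$\|T(\varepsilon)\|\le2\gamma,\qquad\|T(\varepsilon)-T_0\|\le2\gamma\varepsilon,\qquad E_0(T_0Z)G_0=Z.\tag{9}$$

Assumption 3.2 is used only through the next lemma.

**Lemma 5.3.** *Under Assumption 3.2, if $V\in\mathcal A_\varepsilon$ and $R(V)\perp\mathcal R$, then $R(V)=0$.*

*Proof.* Write $V=X_\varepsilon$. Suppose that $R(X)\neq0$, and let $s\ge1$ be its lowest nonzero level. By Lemma 5.2, $\operatorname{rank}_{s-1}X=r$. Assumption 3.2 and Lemma 5.2 give $Y\in\mathcal A$ with $X-Y\in\mathcal N_s$ and $R(Y)\in\mathcal N_{s+1}$. By (6), $R(X)^{(s)}\in\mathcal R_s$. Its inner product with $R(V)$ is $\varepsilon^s\|R(X)^{(s)}\|_F^2\ne0$, a contradiction. □

### 5.2 | Nearly Optimal Matrices

Fix $0<\varepsilon\le\varepsilon_0$ and put

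$$\delta=\frac1{100\gamma\chi^3},$$

so that $\varepsilon\le\delta^3$. For $W\in\mathcal X_\varepsilon$, let $F_t$ be the part of the sum $D_t(W)$ contributed by fixed minors. It is independent of $W$ and satisfies $1\le F_t\le D_t(W)$. Define

$$h_t(W)=\log\frac{D_t(W)}{F_t}\ge0,\qquad\Phi(W)=\frac1\pi\int_0^\infty h_t(W)\,dt.$$

By (3), $\Phi$ differs from the nuclear norm by a constant on $\mathcal X_\varepsilon$.

**Lemma 5.4.** $\Phi(X^\circ_\varepsilon)\le LK\chi\varepsilon$.

*Proof.* Put $W=X^\circ_\varepsilon$. Assign to each free $\mu$ a pair $(\nu,M)$ from Lemma 5.1. This pair determines $\mu$. Since $|X^\circ[\mu]|\le\chi|X^\circ[\nu]|$ and $|M|\ge1$,

$$t^{-2|\mu|}|W[\mu]|^2\le(\chi\varepsilon/t)^{2|M|}\,t^{-2|\nu|}|W[\nu]|^2.$$

Summing over all fixed $\nu$ and all sets $M$ of positions gives $D_t(W)\le F_t(1+\chi^2\varepsilon^2/t^2)^{LK}$. Take logarithms and integrate. □

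**Lemma 5.5.** *We have $\|E_0\|_2,\|G_0\|_2\le\chi$. If $W\in\mathcal X_\varepsilon$ and $\Phi(W)\le\delta^3$, then*

$$\|E(W)-E_0\|_F,\ \|G(W)-G_0\|_F\le\chi\delta,\qquad\|W^-\|_F\le2\chi,\qquad\|R(W)\|_F\le5\chi\Phi(W).$$

*Proof.* Put $\rho_\mu=|W[\mu]/W[\mu_0]|$. For fixed $\mu$, this equals $\varepsilon^{w(\mu)-w(\mu_0)}|X^\circ[\mu]/X^\circ[\mu_0]|$. By (4) and the definition of $\chi$,

$$\sum_{\mu\text{ fixed}}\rho_\mu^2\le\chi^2,\qquad\sum_{\mu\text{ fixed},\ w(\mu)>w(\mu_0)}\rho_\mu^2\le\chi^2\varepsilon^2.\tag{10}$$

The diagonal and off-diagonal parts of $E_0$ occupy disjoint columns. Thus $\|E_0\|_2^2$ is at most 1 plus the sum of squared moduli of its off-diagonal entries. Since $\rho_{\mu_0}=1$, this is at most $\chi^2$. The same argument, with rows, applies to $G_0$.

The space $\mathcal X$ contains a matrix of rank $r$, so fixed nonzero minors have size at most $r$. For $0<t\le1$ it follows that $F_t\le t^{-2r}\chi^2|W[\mu_0]|^2$, and therefore

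$$e^{h_t(W)}-1\ge\chi^{-2}\sum_{\mu\text{ free}}t^{2(r-|\mu|)}\rho_\mu^2.\tag{11}$$

Some $t\in[1/2,1]$ has $h_t(W)\le2\pi\delta^3$, and then $e^{h_t(W)}-1\le7\delta^3$. Hence

$$\sum_{\mu\text{ free},\ |\mu|\ge r-1}\rho_\mu^2\le28\chi^2\delta^3.\tag{12}$$

The nonzero entries of $E(W)-E_0$ correspond to distinct minors of size $r$ and weight greater than $w(\mu_0)$. By (10) and (12), its squared Frobenius norm is at most $\chi^2(\varepsilon^2+28\delta^3)\le\chi^2\delta^2$. The same holds for $G(W)-G_0$. Similarly, $\|W^-\|_F^2\le\chi^2(1+28\delta^3)\le4\chi^2$.

Finally, the nonzero entries of $R(W)$ correspond to free minors of size $r+1$. By (11), $h_t(W)\ge\log2$ for $t\le\tau:=\min\{1,\|R(W)\|_F/\chi\}$. Thus $\tau\le\pi\Phi(W)/\log2\le5\Phi(W)<1$, which gives the last bound. □

**Lemma 5.6.** *Let $V\in\mathcal X_\varepsilon$ have rank $r$ and polar factor $B$. If $\Phi(V)\le\delta^3$, then*

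$$|\langle B,\Delta\rangle|\le3\chi\delta\|\Delta\|_F\qquad\text{for all }\Delta\in\mathcal N_1.$$

*Proof.* The SVD gives

$$B=\frac2\pi\int_0^\infty\Gamma_t\,dt,\qquad\Gamma_t=(t^2\mathrm{Id}+VV^H)^{-1}V.\tag{13}$$

For $\Delta\in\mathcal N_1$ we have $V+\Delta\in\mathcal X_\varepsilon$. Concavity of $\log\det$ on positive definite matrices yields

$$0\le h_t(V+\Delta)\le h_t(V)+2\operatorname{Re}\langle\Gamma_t,\Delta\rangle+t^{-2}\|\Delta\|_F^2.$$

Let $\Pi$ be the orthogonal projector onto $\mathcal N_1$. Taking $\Delta=-t^2\Pi\Gamma_t$ gives $\|\Pi\Gamma_t\|_F\le h_t(V)^{1/2}/t$.

The singular values of $V$ dominate those of $V_{IJ}$, so we also have

$$\|\Gamma_t\|_F^2\le\sum_{k\le r}\sigma_k(V)^{-2}\le\|V^-\|_F^2\le4\chi^2.$$

Use this bound for $t\le\delta$. For $t\ge\delta$, use the previous bound and the Cauchy–Schwarz inequality. Then

$$\|\Pi B\|_F\le\frac2\pi\Big(2\chi\delta+\sqrt{\pi\Phi(V)/\delta}\Big)\le3\chi\delta.\qquad\square$$

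### 5.3 | The Proof of the Main Theorem

*Proof of Proposition 4.1.* Put $\phi=2LK\chi\varepsilon_0$. Lemma 5.4 gives $\Phi(W)\le\phi$. Define

$$\mathcal B=\{Z\in\mathcal R:\|Z\|_F\le10\chi\phi\},\qquad W_Z=W-T(\varepsilon)Z\in\mathcal A_\varepsilon.$$

For $Z\in\mathcal B$, the triangle inequality and (9) give

$$\Phi(W_Z)\le\phi+\|T(\varepsilon)Z\|_*\le21LK\gamma\chi\phi=42\cdot10^{-8}\gamma^{-3}\chi^{-9}\le\delta^3.$$

Thus Lemma 5.5 applies to every $W_Z$ with $Z\in\mathcal B$. Let $E$ and $G$ be evaluated at any two such matrices. Their spectral norms are at most $2\chi$. For every $H\in\mathcal R$,

$$E(T(\varepsilon)H)G-H=(E-E_0)(T(\varepsilon)H)G+E_0(T(\varepsilon)H)(G-G_0)+E_0\big((T(\varepsilon)-T_0)H\big)G_0.$$

Consequently,

$$\|E(T(\varepsilon)H)G-H\|_F\le\gamma\chi^2(4\delta+2\delta+2\varepsilon)\|H\|_F\le\tfrac12\|H\|_F.\tag{14}$$

Let $\Pi_{\mathcal R}$ be the orthogonal projector onto $\mathcal R$, and put $\Psi(Z)=Z+\Pi_{\mathcal R}R(W_Z)$. By (5) and (14), $\Psi$ is $\frac12$-Lipschitz on $\mathcal B$. Since $\|\Psi(0)\|_F\le5\chi\phi$, it maps $\mathcal B$ into itself and has a fixed point $Z$. The matrix $V=W_Z$ satisfies $R(V)\perp\mathcal R$. By Lemma 5.3, $R(V)=0$, so $V$ has rank $r$.

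Put $\Delta=W-V=T(\varepsilon)Z$, and let $B,Q_1,Q_2$ belong to $V$. Since $E(V)V=0$ and $VG(V)=0$, we have $E(V)=E(V)Q_1$ and $G(V)=Q_2G(V)$. By (9) and (14),

$$\|\Delta\|_F\le2\gamma\|Z\|_F\le4\gamma\|E(V)\Delta G(V)\|_F\le16\gamma\chi^2\|Q_1\Delta Q_2\|_*.$$

Inequality (2) and Lemma 5.6 now give

$$\|W\|_*-\|V\|_*\ge\Big(\frac1{16}-\frac3{100}\Big)\frac{\|\Delta\|_F}{\gamma\chi^2}\ge\frac{\|\Delta\|_F}{32\gamma\chi^2}.\qquad\square$$

*Proof of Theorem 3.3.* A minimizer exists because the objective is a norm. For part 2, apply Proposition 4.1 to $W=X_\varepsilon$ and write $V=Y_\varepsilon$. The matrix $Y$ attains the lower bound $r$, and $\|W\|_*-\|V\|_*\le\eta$. This proves part 2. Taking $\eta=0$ shows that every minimizer has rank $r$.

For uniqueness, let $V\pm\Delta$ be two minimizers in $\mathcal A_\varepsilon$. Their midpoint $V=U_1\Sigma U_2^H$ is also a minimizer and has rank $r$. The two inequalities

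$$\operatorname{Re}\langle B,V\pm\Delta\rangle\le\|V\pm\Delta\|_*$$

add up to an equality, so both are equalities. Hence every singular pair $(u,v)$ of $V\pm\Delta$ with positive singular value satisfies $u^HBv=1$. This forces $v\in\operatorname{range}U_2$ and $u=Bv$. It follows that $\Delta=U_1DU_2^H$ with $D$ Hermitian.

The minor $(V+\tau\Delta)[\mu_0]$ is a constant multiple of $\det(\Sigma+\tau D)$. It is also nonzero and independent of $\tau$, because $\mu_0$ is fixed. Thus all eigenvalues of the Hermitian matrix $\Sigma^{-1/2}D\Sigma^{-1/2}$ vanish, and $\Delta=0$. □

## 6 | Examples

### 6.1 | A Nonconvex Set of Solutions

In Example 2.1, the scaled matrix is a positive multiple of $DXD$, where $D=\operatorname{diag}(1,\varepsilon,\varepsilon^2)$. On the parabola, $DXD$ is positive semidefinite, with nuclear norm $1+2\varepsilon^2+\varepsilon^4y$. The only possible minimizer of rank 2 is therefore $(x,y)=(2,4)$.

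The subgradients there are $\mathrm{Id}-cvv^T$ with $0\le c\le2$, where $v$ is the unit vector along $(-2\varepsilon^2,0,1)^T$. Orthogonality to the missing directions means $c=1+4\varepsilon^4$. Hence the relaxation has a solution of minimal rank exactly when $\varepsilon\le1/\sqrt2$. Without scaling it returns rank 3.

### 6.2 | Scaling One Side Is Not Enough

Consider the $3\times3$ Hankel matrix with known terms $(1,2)$. Its unique rank-one completion continues with $4,8,16$. After scaling the columns by any $d_1,d_2,d_3>0$, this completion has nuclear norm

$$\sqrt{21}\,(d_1^2+4d_2^2+16d_3^2)^{1/2}.$$

Completion by zeros gives at most $\sqrt5d_1+2d_2\le\sqrt6\,(d_1^2+4d_2^2)^{1/2}$, which is smaller. Thus no column scaling works and, by symmetry, no row scaling works. The two-sided scaling of Theorem 3.6 does.

### 6.3 | Scattered Entries

Let $\widehat X$ be an unstructured matrix of rank $r$ with a known invertible $r\times r$ submatrix. Call rows and columns *lines*, and list the lines of this submatrix first. Suppose that the other lines can be numbered $0,1,2,\dots$ so that each has $r$ known entries in earlier crossing lines that are linearly independent in $\widehat X$. This is the familiar setting of completion by propagation; compare [16].

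Give weight 0 to the initial lines and weight $2^k$ to line $k$. Assumption 3.1 holds. The submatrix $M_k$ formed by the lines up to $k$ consists exactly of the positions of level less than $2^{k+1}$, with $M_{-1}$ the initial submatrix.

Let $2^k\le s<2^{k+1}$, and let $X$ satisfy the premise of (1). Then $X$ agrees with $\widehat X$ on $M_{k-1}$ and has rank $r$ on $M_k$. The new line therefore lies in the span of the parallel lines of $M_{k-1}$, and its $r$ known entries determine it. So $X=\widehat X$ on $M_k$, and (1) holds.

Theorem 3.7 now gives exact recovery. In particular, this covers every rank-one matrix without zero entries whose known positions form a connected bipartite graph on the rows and columns.

### 6.4 | The Limit of Look-Ahead

Take $a=b=(0,1)$ and

$$X=\begin{bmatrix}1&x\\x&2x-1\end{bmatrix},\qquad\det X=-(x-1)^2.$$

Here $r=1$, and $x=1$ is the unique rank-one completion. All levels are at most 2, so (1) holds with $2s$ in place of $2s-1$.

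Scale the second row by any $\alpha>0$ and the second column by any $\beta>0$. A $2\times2$ matrix satisfies $\|W\|_*^2=\|W\|_F^2+2|\det W|$. For real $x$, the squared objective is thus

$$1+(\alpha^2+\beta^2)x^2+\alpha^2\beta^2(2x-1)^2+2\alpha\beta(x-1)^2.$$

Its derivative at $x=1$ is positive, so no diagonal scaling recovers the solution. This proves the last assertion of Theorem 3.7. It also shows that Assumption 3.2 cannot be replaced by the existence of a rank-$r$ completion, even a unique one.

### 6.5 | A Sharp Threshold for Block-Column Scaling

The constants in Theorem 3.3 are conservative. In the setting of [2], a direct argument gives a bound with no dimensional factors.

**Proposition 6.1.** *Assume (H1)–(H3) and $\mathcal L\neq0$, and let $[A\ \ \widehat Z]$ solve (RMIN). Put $P=AA^\dagger$, $C=A^\dagger\widehat Z$, $g=\|C\|_2$ and*

$$\theta=\max_{0\ne[0\ D]\in\mathcal L}\frac{\|PD\|_*}{\|(\mathrm{Id}-P)D\|_*}.$$

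*The conclusion of Theorem 2.2 holds whenever $\varepsilon g\theta<1$. The constant 1 cannot be increased.*

*Proof.* By (H2), $\widehat Z=AC$. By (H1), the denominator defining $\theta$ never vanishes. Let $V=[A\ \ \varepsilon\widehat Z]$, with polar factor $[B_1\ \ B_2]$, and let $\Delta=[0\ \ D]\in\mathcal L$ be nonzero.

The matrix $N=\begin{bmatrix}-\varepsilon C\\ \mathrm{Id}\end{bmatrix}$ satisfies $VN=0$ and has spectral norm $\omega=(1+\varepsilon^2g^2)^{1/2}$. Since $Q_1\Delta Q_2N=(\mathrm{Id}-P)D$,

$$\|Q_1\Delta Q_2\|_*\ge\|(\mathrm{Id}-P)D\|_*/\omega.$$

Also $B_2=\varepsilon B_1C$, so $B_2B_2^H\preceq\varepsilon^2g^2(\mathrm{Id}-B_2B_2^H)$ and $\|B_2\|_2\le\varepsilon g/\omega$. As $B_2=PB_2$, inequality (2) gives

$$\|V+\Delta\|_*-\|V\|_*\ge(1-\varepsilon g\theta)\|(\mathrm{Id}-P)D\|_*/\omega>0.$$

For $\begin{bmatrix}1&\lambda\\ \lambda&x\end{bmatrix}$ with $\lambda>0$, we have $g=\theta=\lambda$. Up to an additive constant, the squared objective is $\varepsilon^2x^2+2\varepsilon|x-\lambda^2|$. It is not minimized at $x=\lambda^2$ when $\varepsilon\lambda^2>1$. □

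## 7 | Conclusion

When the staircase rank bound can be kept level by level, a single scaled nuclear norm problem finds a minimal rank completion, whether or not that completion is unique. For Hankel, block-Hankel and mosaic-Hankel forecasting, this holds for all data. The general threshold is far from optimized, and many levels can make the scaled problem ill-conditioned and amplify noise. Finding the mildest sufficient scaling remains open.

## Appendix A

### A.1 | Extension of Mosaic-Hankel Matrices

*Proof of Theorem 3.6.* In both cases the missing entries are exactly those of positive level, so Assumption 3.1 holds. In case 2, $\mathcal L=\mathcal N_1$, and Assumption 3.2 follows from the definition of $\operatorname{rank}_s$.

For case 1 we adapt the classical shift argument of partial realization theory [10, 11]. Every block row ends at weight 0 and every block column at weight $d$. We may therefore assume $0\le s<d$. Let $X\in\mathcal A$ have $\operatorname{rank}_sX=r$. Below, $\alpha$ and $\beta$ range over the integers with

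$$s+1-d\le\alpha\le0,\qquad s+1\le\beta\le d.$$

Let $\mathcal U_\alpha$ consist of the row vectors $u$ supported on weights $\le\alpha$ for which $uX$ vanishes on columns of weight $\le s-\alpha$. Let $\mathcal V_\beta$ consist of the column vectors $v$ supported on weights $\le\beta$ for which $Xv$ vanishes on rows of weight $\le s-\beta$. These spaces depend only on the levels $\le s$ of $X$. The *leading coefficient* $\ell(u)$ lists the coordinates of $u$ of weight $\alpha$, one per block, with zero if the block has no such coordinate. Define $\ell(v)$ likewise.

Let $z$ shift coordinates forward by one within each block. It is defined on vectors whose last coordinate in each block is zero. The Hankel property gives $(zu)Xv=uX(zv)$ whenever both shifts are defined. Testing against coordinate vectors shows that $z\mathcal U_\alpha\subseteq\mathcal U_{\alpha+1}$ for $\alpha<0$, and $z\mathcal V_\beta\subseteq\mathcal V_{\beta+1}$ for $\beta<d$. Shifts preserve leading coefficients, so the spaces $\ell(\mathcal U_\alpha)$ and $\ell(\mathcal V_\beta)$ increase with their indices.

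We can thus choose vectors $u_i\in\mathcal U_{\alpha_i}$ such that, for every $\alpha$, the $\ell(u_i)$ with $\alpha_i\le\alpha$ form a basis of $\ell(\mathcal U_\alpha)$. Choose $v_j\in\mathcal V_{\beta_j}$ in the same way. When $\alpha_i+\beta_j\le s+1$, put

$$c_{ij}=(z^{\alpha-\alpha_i}u_i)X(z^{\beta-\beta_j}v_j),\qquad\alpha+\beta=s+1,\quad\alpha\ge\alpha_i,\quad\beta\ge\beta_j.$$

By the Hankel property, $c_{ij}$ does not depend on the choice of $(\alpha,\beta)$. By linear independence, there is a matrix $\Lambda$ with $\ell(u_i)\Lambda\ell(v_j)=-c_{ij}$ for all these pairs. Add $\Lambda_{kl}$ to the entries of level $s+1$ in block $(k,l)$ of $X$, and call the result $Y$. Then $Y\in\mathcal A$ and $Y-X\in\mathcal N_{s+1}$.

For $\alpha+\beta=s+1$, consider the bilinear form

$$uYv=uXv+\ell(u)\Lambda\ell(v)\qquad\text{on }\mathcal U_\alpha\times\mathcal V_\beta.$$

It vanishes if $\ell(u)=0$, because $u$ is then supported on weights $\le s-\beta$, where $Yv$ is zero. Similarly, it vanishes if $\ell(v)=0$. By construction it vanishes on the shifted basis vectors. Hence it is zero.

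By Lemma 5.2, $R(Y)\in\mathcal N_{s+1}$. So a row of $E(Y)$ of weight $\alpha$ lies in $\mathcal U_\alpha$, and a column of $G(Y)$ of weight $\beta$ lies in $\mathcal V_\beta$. Therefore $R(Y)=E(Y)YG(Y)$ also vanishes at level $s+1$. Lemma 5.2 gives $\operatorname{rank}_{s+1}Y=r$. □

### A.2 | Recovery With Look-Ahead

*Proof of Theorem 3.7.* We use Section 5.1 up to Lemma 5.2, which needs only Assumption 3.1. Let $0<\varepsilon\le1$. The constants $C_k$ below are positive and independent of $\varepsilon$, $t$ and $\Delta$.

Put $\widehat E=E(\widehat X)$ and $\widehat G=G(\widehat X)$. Let $\Delta\in\mathcal L\cap\mathcal N_s$ and $X=\widehat X+\Delta$. From $\widehat E\widehat X=0$ and $\widehat EE(X)=E(X)$, we get $\widehat E\Delta X^-=\widehat E-E(X)$. Identity (5) then becomes

$$R(X)=\widehat E\Delta\widehat G-\widehat E\Delta X^-\Delta\widehat G.$$

By (4), $X^-_{ji}\neq0$ implies $a_i+b_j\le0$. The last term therefore belongs to $\mathcal N_{2s}$. By Lemma 5.2 and (1), $\widehat E\Delta\widehat G\in\mathcal N_{2s}$ implies $\Delta\in\mathcal N_{s+1}$.

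Apply this successively at levels $1,\dots,s$. For every $\Delta\in\mathcal L$, the condition $\widehat E\Delta\widehat G\in\mathcal N_{2s}$ forces $\Delta^{(s)}=0$. Hence $\Delta^{(s)}$ is a linear function of the levels $\le2s-1$ of $\widehat E\Delta\widehat G$.

Let $B,Q_1,Q_2$ belong to $V=\widehat X_\varepsilon$. We have $(\widehat E\Delta\widehat G)_\varepsilon=E(V)Q_1\Delta_\varepsilon Q_2G(V)$, and $E(V)$ and $G(V)$ are bounded in ε by (4). It follows that

$$\sum_{i,j}\varepsilon^{2(a_i+b_j)}|\Delta_{ij}|\le C_1\varepsilon\|(\widehat E\Delta\widehat G)_\varepsilon\|_F\le C_2\varepsilon\|Q_1\Delta_\varepsilon Q_2\|_*.\tag{15}$$

It remains to bound $B$. Differentiating the two expressions for $D_t$ in (3) gives

$$(\Gamma_t)_{ij}=\frac1{D_t(V)}\sum_\mu\pm\,t^{-2|\mu|}V[\mu]\overline{V[\mu']},$$

where $\mu$ contains row $i$ and column $j$, and $\mu'$ is obtained by deleting them. In each nonzero term we have $|\mu|\le r$ and

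$$|V[\mu]|\le C_3\varepsilon^{a_i+b_j}|V[\mu']|,\qquad|V[\mu']|\le C_3|V[\mu_0]|,$$

the second bound following from (4). For $t\ge1$, use $D_t(V)\ge t^{-2|\mu'|}|V[\mu']|^2$. For $t\le1$, use $D_t(V)\ge t^{-2r}|V[\mu_0]|^2$. Together these give

$$|(\Gamma_t)_{ij}|\le C_4\varepsilon^{a_i+b_j}\min\{1,t^{-2}\}.$$

By (13), $|B_{ij}|\le C_5\varepsilon^{a_i+b_j}$. Combining this with (2) and (15), we obtain

$$\|(\widehat X+\Delta)_\varepsilon\|_*-\|\widehat X_\varepsilon\|_*\ge(1-C_2C_5\varepsilon)\|Q_1\Delta_\varepsilon Q_2\|_*.$$

By (15), the last norm is positive whenever $\Delta\ne0$. Thus $\widehat X$ is the unique minimizer for small ε. The final assertion of the theorem was proved in Section 6.4. □
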